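\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ii}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Extremes of Sums and Maxima in Models of Complex Networks:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank and the Max-linear model describe the influence of a node by a weighted sum and a weighted maximum of a random number of terms. The main theorem of Markovich (arXiv:1704.01302) asserts that the two share their tail and extremal indices, and gives the values. That theorem is false as stated, so it cannot be proved at full strength: we give counterexamples to each of its three formulas. We then give a short, elementary proof of a corrected theorem for independent stationary sequences of nonnegative terms with power tails. The difference between the sum and the maximum is negligible if the weights satisfy a summability condition, whatever the in-degrees are, or if the in-degrees are identically distributed, independent of the terms and satisfy a moment condition. The extremal index is then one if the user preference has the strictly heaviest tail. Otherwise, for i.i.d.\ in-degrees independent of the terms, it is a weighted mean of the extremal indices of thinned sequences, provided these exist.
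\end{abstract}

\section{Introduction}

The most influential nodes of a network are the extremes of a sequence of ranks. The tail index of this sequence tells how often high ranks occur, and the extremal index tells how strongly they cluster.

In the stochastic model of PageRank \cite{JO,VL}, node $n$ has $N_n$ followers. The $j$th follower contributes $Y_n^{(j)}$, its rank divided by its out-degree, and a user preference $Q_n=z^*q_n$ is added. The Max-linear model \cite{GK} keeps only the largest term. With positive weights $z^*,z_1,z_2,\dots$ this gives
\begin{equation}\label{model}
R_n=Q_n+\sum_{j=1}^{N_n}z_jY_n^{(j)},\qquad
R_n^*=Q_n\vee\bigvee_{j=1}^{N_n}z_jY_n^{(j)}.
\end{equation}
For PageRank with damping factor $c$ one has $z_j=c$ and $z^*=1-c$.

Theorem 4 of Markovich \cite{M17} states that $\{R_n\}$ and $\{R_n^*\}$ have the same tail and extremal indices and gives formulas for them. We do not prove that statement, because it is false. Instead we prove a corrected version, Theorem \ref{main}. It requires either a summability condition on the weights, in which case the in-degrees are arbitrary, or identically distributed in-degrees that are independent of the terms and satisfy a moment condition. Unless the user preference dominates, the values of the indices need further assumptions on the in-degrees. Examples show that such assumptions cannot simply be omitted.

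The proof is short because it estimates the difference between the sum and the maximum directly. This difference increases with the number of terms, which makes a random length easy to handle. Its tail is also at most the square of the tail of the sum, up to a change of scale. Hence a crude bound on the sum, with little more than half of the correct exponent, is enough. We need no theory of subexponential distributions and none of the results of \cite{Gold,M17}.

Section \ref{related} recalls the statement of \cite{M17} and related results, and Section \ref{counter} refutes it. Section \ref{fixed} contains two lemmas. Section \ref{random} proves the corrected theorem and a complement for equal weights and heavy-tailed in-degrees (Theorem \ref{degree}). Section \ref{appl} returns to networks and lists the cases that are not covered.

\section{Related Work}\label{related}

\begin{definition}[\cite{LLR}]\label{def}
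A stationary sequence $\{V_n\}$ has extremal index $\theta\in[0,1]$ if every $\tau>0$ admits levels $u_n$ such that $nP\{V_1>u_n\}\to\tau$ and $P\{\max_{i\le n}V_i\le u_n\}\to e^{-\theta\tau}$.
\end{definition}

Let $H$ be regularly varying with index $-\kappa<0$, and let $b_n\to\infty$ satisfy $nH(b_n)\to1$. Suppose that $V_n$ has tail index $\kappa$, with
\begin{equation}\label{T}
P\{V_n>x\}\sim H(x),\qquad x\to\infty,\quad n\ge1.
\end{equation}
The condition $nP\{V_1>u_n\}\to\tau$ then means $u_n\sim\tau^{-1/\kappa}b_n$. By monotonicity in the level, the extremal index is $\theta$ exactly when
\begin{equation}\label{M}
P\Big\{\max_{i\le n}V_i\le xb_n\Big\}\to\exp(-\theta x^{-\kappa}),\qquad n\to\infty,\quad x>0.
\end{equation}
For a nonstationary sequence we take (\ref{T}) and (\ref{M}) as the definition.

The following assumptions hold throughout. The \emph{columns} $\{q_n\}_{n\ge1}$ and $\{Y_n^{(j)}\}_{n\ge1}$, $j\ge1$, are mutually independent stationary sequences of nonnegative random variables (r.v.s), and the $q_n$ are i.i.d. For positive constants $k,\beta,c_q,c^{(j)}$,
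\begin{equation}\label{tails}
P\{q_n>x\}\sim c_qx^{-\beta},\qquad P\{Y_n^{(j)}>x\}\sim c^{(j)}x^{-k},\qquad
\sup_{j\ge1,\,x>0}x^kP\{Y_n^{(j)}>x\}<\infty.
\end{equation}
The $N_n$ take values in $\{0,1,2,\dots\}$. We call $(q_n,Y_n^{(1)},Y_n^{(2)},\dots)$ the $n$th \emph{row} and put $\gamma=\min(k,\beta)$. This is the setting of \cite{M17}. There the $Y_n^{(j)}$ are identically distributed, so the last condition in (\ref{tails}) is automatic.

\begin{claim}[{\cite[Theorem 4]{M17}}]
Suppose that $N_n$ is regularly varying with tail index $\alpha>0$ and that $\{Y_n^{(j)}\}_{n\ge1}$ has extremal index $\theta_j$. Then both $\{R_n\}$ and $\{R_n^*\}$ have tail index $\min(k,\alpha,\beta)$ and extremal index
\begin{equation}\label{claimed}
(z^*)^\beta\quad\text{if }k\ge\beta,\qquad\qquad
\frac{\sum_{j\ge1}c^{(j)}z_j^k\theta_j}{\sum_{j\ge1}c^{(j)}z_j^k}\quad\text{if }k<\beta.
\end{equation}
\end{claim}

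According to \cite[Section 5]{M17}, the $N_n$ may depend on each other and on the rows.

For a fixed number of terms, the weighted mean in (\ref{claimed}) is due to Goldaeva \cite{Gold}, as is the use of a union bound over rows to compare the two sequences; see the account in \cite{M17}. Markovich and Rodionov \cite{MR} treat random lengths when one column is heavier than all others, and \cite{M21,M22} allow a bounded number of heaviest columns. These works truncate the rows at a length that grows like a power of $n$. They admit dependent columns and slowly varying factors, which we do not, but they exclude the infinitely many equally heavy columns of the Claim. In \cite{M21} the column of user preferences is already given extremal index one.

When $N_n$ is independent of i.i.d.\ terms with finite mean, the tail of the sum is known for wider classes of distributions, see Denisov, Foss and Korshunov \cite{DFK} and Olvera-Cravioto \cite{OC}. We claim no novelty for the tail formulas in that case, but our proof avoids the exponential bounds for truncated sums used in \cite{OC}. Inequality (\ref{HJ}) below and its first-passage proof are the nonnegative case of the argument of Hoffmann-J{\o}rgensen \cite{HJ}; see \cite{KN} for refinements. The negligibility of a random sum without its largest terms is used in \cite[Proposition 4.7]{DTW}. Extremes of randomly sub-sampled sequences are studied in \cite{HS}.

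\section{Counterexamples to the Claim}\label{counter}

In all examples $P\{Y_n^{(j)}\le x\}=\exp(-x^{-k})$ and $0<z^*<1$. Unless we say otherwise, $P\{N_n\ge j\}=j^{-\alpha}$ for $j\ge1$, and all the r.v.s $Y_n^{(j)},q_n,N_n$ are independent.

\begin{example}[The case $k\ge\beta$]\label{e1}
For any weights, both sequences in (\ref{model}) are i.i.d. Thus $nP\{R_1>u_n\}\to\tau$ implies $P\{\max_{i\le n}R_i\le u_n\}\to e^{-\tau}$, and likewise for $R_n^*$. The extremal index cannot be $(z^*)^\beta<1$.
\end{example}

\begin{example}[The tail index]\label{e2}
Let the weights be bounded and $1<\alpha<\gamma$. Then
\[
P\{R_n^*>x\}\le P\{Q_n>x\}+x^{-k}\,EN_n\,\sup_jz_j^k=O(x^{-\gamma}),
\]
so $R_n^*$ does not have tail index $\min(k,\alpha,\beta)=\alpha$.
\end{example}

\begin{example}[The case $k<\beta$]\label{e3}
Let $z_j=2^{-j}$, let $N_n=N_1$ for all $n$, and put $Z=\sum_{j=1}^{N_1}z_j^k$. Then
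\[
P\Big\{\max_{i\le n}R_i^*\le u\Big\}=P\{Q_1\le u\}^n\,E\exp(-nZu^{-k}).
\]
Hence $P\{R_1^*>x\}\sim x^{-k}EZ$, and the second limit in Definition \ref{def} equals $E\exp(-\tau Z/EZ)$. Its logarithm is strictly convex in $\tau$, since $Z$ is not constant. So there is no extremal index. A similar mixture occurs in \cite{M21}. Example \ref{e5} will show that (\ref{claimed}) also fails for $k<\beta$ and i.i.d.\ in-degrees.
\end{example}

\begin{example}[In-degrees that depend on the row]\label{e4}
Let $z_j=c$ and $k<\min(\alpha,\beta)$. Let $J_n$ be the last $j$ with $(Y_n^{(j)})^k>j^{\alpha+2}$, or $0$ if there is none. Since $P\{J_n>m\}=O(m^{-\alpha-1})$, we may replace $N_n$ by $N_n\vee J_n$ without changing its tail index. Now $R_n\ge R_n^*>cx$ whenever $Y_n^{(j)}>x$ for some $j\le x^{k/(\alpha+2)}$. This event has probability asymptotic to $x^{-k+k/(\alpha+2)}$, so neither r.v.\ has tail index $k$.
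\end{example}

The failures can be traced to three steps in \cite{M17}. In formula (22) of that paper, a term is dropped because it tends to zero, although it has the same order as the terms that are kept. In its formula (25), columns padded with zeros are treated as complete columns. After its formula (26), the scale constant $(z^*)^\beta$ is read as an extremal index.

\section{Comparison of Sums and Maxima of Fixed Length}\label{fixed}

Put $X_n^{(0)}=Q_n$ and $X_n^{(j)}=z_jY_n^{(j)}$ for $j\ge1$, and let
\[
S_n(m)=\sum_{j=0}^mX_n^{(j)},\qquad S_n^*(m)=\max_{0\le j\le m}X_n^{(j)},\qquad D_n(m)=S_n(m)-S_n^*(m).
\]
Thus $R_n-R_n^*=D_n(N_n)$. Let $r=\min(k,1)$ if $k\ne1$. If $k=1$, fix any $r\in(1/2,1)$. We measure the weights by
\[
w(m)=1+\Big(\sum_{j=1}^mz_j^r\Big)^{1/r},\qquad 0\le m\le\infty.
\]
The letter $C$ denotes constants that do not depend on $n$, $m$ or $x$. Since $r\le k$, the union bound gives
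\begin{equation}\label{union}
P\Big\{\max_{1\le j\le m}X_n^{(j)}>x\Big\}\le Cx^{-k}\sum_{j=1}^mz_j^k\le C\big(w(m)/x\big)^k.
\end{equation}

\begin{lemma}\label{gap}
The difference $D_n(m)$ is nondecreasing in $m$. There is $s>\gamma$ such that, for all finite $m$ and all $x>0$,
\[
P\{D_n(m)>x\}\le C\big(w(m)/x\big)^s.
\]
\end{lemma}

\begin{proof}
We omit the index $n$. Monotonicity follows from $D(m+1)-D(m)=\min(X^{(m+1)},S^*(m))$.

Let $\sigma$ be the first index with $S(\sigma)>x$. If $D(m)>2x$, then $\sigma\le m$ and $S(\sigma)\le x+S^*(m)$, so that $S(m)-S(\sigma)>x$. The event $\{\sigma=i\}$ is independent of $S(m)-S(i)$, and $S(m)-S(i)\le S(m)$. Therefore
\begin{equation}\label{HJ}
P\{D(m)>2x\}\le\sum_{i=0}^mP\{\sigma=i\}P\{S(m)-S(i)>x\}\le P\{S(m)>x\}^2.
\end{equation}

It remains to bound the tail of $S(m)=Q+T$, where $T=\sum_{j=1}^mX^{(j)}$, with some exponent greater than $\gamma/2$. If $k>1$, take $\rho=(k+1)/2$. The $\rho$th moments of the $Y^{(j)}$ are bounded by (\ref{tails}), so the inequalities of Markov and Minkowski give $P\{T>x\}\le C(w(m)/x)^\rho$. If $k\le1$, the same bound holds with $\rho=r$, because
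\[
P\{T>x\}\le\sum_{j=1}^mE\min(1,X^{(j)}/x)=\sum_{j=1}^m\int_0^1P\{X^{(j)}>tx\}\,dt
\le Cx^{-r}\sum_{j=1}^mz_j^r\int_0^1t^{-r}dt.
\]
In both cases $\rho>k/2$. Also $P\{Q>x\}\le C(w(m)/x)^\beta$. Since probabilities are at most one, the exponent in such a bound may be lowered. Hence $P\{S(m)>x\}\le C(w(m)/x)^{\min(\rho,\beta)}$, and (\ref{HJ}) gives the assertion with $s=2\min(\rho,\beta)>\gamma$.
\end{proof}

The second lemma is the standard fact that a negligible error changes neither index.

\begin{lemma}\label{transfer}
Let $H$ and $b_n$ be as in Section \ref{related}, and suppose that $\sup_nP\{|U_n-V_n|>x\}=o(H(x))$. Then each of (\ref{T}) and (\ref{M}) holds for $\{U_n\}$ if and only if it holds for $\{V_n\}$.
\end{lemma}

\begin{proof}
For fixed $\varepsilon\in(0,1)$,
\begin{gather*}
P\{V_n>(1+\varepsilon)x\}-o(H(x))\le P\{U_n>x\}\le P\{V_n>(1-\varepsilon)x\}+o(H(x)),\\
P\Big\{\big|\max_{i\le n}U_i-\max_{i\le n}V_i\big|>\varepsilon b_n\Big\}\le n\cdot o(H(b_n))\to0.
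\end{gather*}
Letting $\varepsilon\to0$ carries (\ref{T}) and (\ref{M}), respectively, from $V$ to $U$. The converse follows by symmetry.
\end{proof}

\section{Tail and Extremal Indices of the Two Processes}\label{random}

We use one of the following conditions.
\begin{itemize}
\item[(A)] $w(\infty)<\infty$. Nothing is assumed about the $N_n$ or their dependence on the columns.
\item[(B)] The $N_n$ are identically distributed, each is independent of its own row, and $E[w(N_1)^\gamma]<\infty$.
\end{itemize}
For $k<1$ and identically distributed $Y_n^{(j)}$, condition (A) says just that the denominator in (\ref{claimed}) is finite. For $k>1$ it says that $\sum_jz_j<\infty$.

The $j$th term enters (\ref{model}) only when $N_n\ge j$. We therefore introduce the \emph{thinned columns} $\tilde X_n^{(j)}=X_n^{(j)}\Ii\{N_n\ge j\}$, so that $R_n^*=\max_{j\ge0}\tilde X_n^{(j)}$. Put $p_j=P\{N_1\ge j\}$ for $j\ge0$, and
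\[
a_0=c_q(z^*)^\beta\,\Ii\{\beta\le k\},\qquad a_j=c^{(j)}z_j^k\quad(j\ge1),\qquad\theta_0=\tilde\theta_0=1.
\]

\begin{theorem}\label{main}
Let (A) or (B) hold.
\begin{itemize}
\item[(i)] We have $\sup_nP\{R_n-R_n^*>x\}=o(x^{-\gamma})$. Hence, if one of the two sequences has tail asymptotic to $ax^{-\gamma}$ with $a>0$, then so has the other, and an extremal index of either is also that of the other.

\item[(ii)] If $\beta<k$, both sequences have tail asymptotic to $a_0x^{-\beta}$ and extremal index $1$.

\item[(iii)] If $k\le\beta$ and (B) holds, both have tail asymptotic to $x^{-k}\sum_{j\ge0}a_jp_j$. Suppose in addition that $\{N_n\}$ is i.i.d.\ and independent of the array of columns, and that every thinned column with $p_j>0$ has an extremal index $\tilde\theta_j$. Then both sequences have extremal index
\begin{equation}\label{theta}
\theta(z)=\frac{\sum_{j\ge0}a_jp_j\tilde\theta_j}{\sum_{j\ge0}a_jp_j},
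\end{equation}
where terms with $p_j=0$ are omitted.

\item[(iv)] If $k\le\beta$, (A) holds, $N_n\to\infty$ a.s., and the columns have extremal indices $\theta_j$, then
\[
P\Big\{\max_{i\le n}R_i\le xn^{1/k}\Big\}\to\exp\Big(-x^{-k}\sum_{j\ge0}a_j\theta_j\Big),\qquad x>0,
\]
and the same holds for $R_i^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under (A), Lemma \ref{gap} gives
\[
P\{D_n(N_n)>x\}\le\lim_{m\to\infty}P\{D_n(m)>x\}\le C\big(w(\infty)/x\big)^s=o(x^{-\gamma}).
\]
Under (B), conditioning on $N_n$ gives
\[
x^\gamma P\{D_n(N_n)>x\}\le C\,E\big[x^\gamma\min\{1,(w(N_1)/x)^s\}\big].
\]
The integrand tends to zero and is at most $w(N_1)^\gamma$, so dominated convergence applies. Both bounds are uniform in $n$. The rest of (i) follows from Lemma \ref{transfer}, which also shows that it is enough to prove (ii)--(iv) for $R_n^*$.

(ii) We have $0\le R_n^*-Q_n\le\max_{1\le j\le N_n}X_n^{(j)}$, an empty maximum being zero. This maximum increases with the length and satisfies (\ref{union}) with $k>\gamma$. The argument of (i) shows that its tail is $o(x^{-\gamma})$, uniformly in $n$. By Lemma \ref{transfer}, $\{R_n^*\}$ inherits the tail and the extremal index of the i.i.d.\ sequence $\{Q_n\}$.

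(iii) Since $\sum_{j\ge1}z_j^kp_j\le E[w(N_1)^k]<\infty$, we have
\begin{equation}\label{rest}
P\Big\{\max_{j>m}\tilde X_n^{(j)}>u\Big\}\le\varepsilon_mu^{-k},\qquad
\varepsilon_m=C\sum_{j>m}z_j^kp_j\to0\quad(m\to\infty).
\end{equation}
Fix $m$. The probability that two of $X_n^{(0)},\dots,X_n^{(m)}$ exceed $u$ is $O(u^{-2k})$. Consequently
\[
u^kP\Big\{\max_{j\le m}\tilde X_n^{(j)}>u\Big\}\to\sum_{j=0}^ma_jp_j,\qquad u\to\infty.
\]
Letting $m\to\infty$ and using (\ref{rest}), we obtain the tail of $R_n^*$.

For the extremal index, fix $m$ again and put $u=xn^{1/k}$. Let $K_j$ be the number of $i\le n$ with $X_i^{(j)}>u$. Outside an event of probability $O(nu^{-2k})=O(1/n)$, all these exceedances in columns $0,\dots,m$ lie in different rows. Given the columns, they are then deleted by the thinning independently, one in column $j$ with probability $1-p_j$. The $K_j$ are independent, so with $0^0=1$,
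\[
P\Big\{\max_{i\le n,\,j\le m}\tilde X_i^{(j)}\le u\Big\}
=E\prod_{j=0}^m(1-p_j)^{K_j}+O(1/n)
=\prod_{j=0}^mE\big[(1-p_j)^{K_j}\big]+O(1/n).
\]
The $j$th factor is exactly $P\{\max_{i\le n}\tilde X_i^{(j)}\le u\}$, which tends to $\exp(-a_jp_j\tilde\theta_jx^{-k})$. By (\ref{rest}), including the columns $j>m$ changes the left-hand side by at most $\varepsilon_mx^{-k}$. Letting $n\to\infty$ and then $m\to\infty$ gives (\ref{theta}).

(iv) Fix $m$ and put $u=xn^{1/k}$. Almost surely, only finitely many entries of columns $0,\dots,m$ are deleted, so the probability that a deleted entry exceeds $u$ tends to zero. By the independence of the complete columns,
\[
P\Big\{\max_{i\le n,\,j\le m}\tilde X_i^{(j)}\le u\Big\}\to\prod_{j=0}^m\exp(-a_j\theta_jx^{-k}).
\]
The other columns change this probability by at most $Cx^{-k}\sum_{j>m}z_j^k$, which tends to zero as $m\to\infty$ by (A).
\end{proof}

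For $k<\beta$ and a constant length, (\ref{theta}) is Goldaeva's formula. Part (iv) recovers the limit law behind the second formula in (\ref{claimed}), under an assumption that makes the thinning disappear.

With equal weights, (B) fails when the in-degree has a sufficiently heavy tail. For $k>1$, Lemma \ref{gap} also gives the tail of the sum in that case.

\begin{theorem}\label{degree}
Let $k>1$ and $z_j=c$, and let the $Y_n^{(j)}$ be identically distributed with mean $\mu$. Let each $N_n$ be independent of its own row, with a common regularly varying tail $G(x)=P\{N_n>x\}$ of tail index $0<\alpha\le\gamma$. Then $R_n$ has tail index $\alpha$. If $\alpha<\gamma$, then for some $\delta>0$
\[
P\{R_n>x\}\sim(c\mu)^\alpha G(x),\qquad P\{R_n^*>x\}=O(x^{-\alpha-\delta}),
\]
and $\{R_n\}$ has extremal index $\theta$ if and only if $\{N_n\}$ has.
\end{theorem}

\begin{proof}
The estimates do not depend on $n$, which we omit. Put $\nu=c\mu$ and
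\[
\Delta(m)=|D(m)-\nu m|+\min(S^*(m),\nu m).
\]
The strong law of large numbers gives $S(m)/m\to\nu$ a.s., hence $S^*(m)/m\to0$ and $\Delta(m)/m\to0$ a.s. Since $\Delta(m)\le D(m)+2\nu m$, Lemma \ref{gap} gives $P\{\Delta(m)>x\}\le C((1+m)/x)^s$ with $s>\alpha$. For $\varepsilon\in(0,1)$ we split the values of $N$ at $\varepsilon x$ and $x/\varepsilon$:
\[
P\{\Delta(N)>x\}\le Cx^{-s}E[(1+N)^s;N\le\varepsilon x]
+G(\varepsilon x)\sup_{m>\varepsilon x}P\{\Delta(m)>\varepsilon m\}+G(x/\varepsilon).
\]
Karamata's theorem \cite[Section 1.5]{BGT} states that $\int_0^yt^{s-1}G(t)\,dt\sim y^sG(y)/(s-\alpha)$ as $y\to\infty$. Thus $E[(1+N)^s;N\le y]=O(y^sG(y))$. After division by $G(x)$, the right-hand side above has upper limit at most $C\varepsilon^{s-\alpha}+\varepsilon^\alpha$, with $C$ independent of $\varepsilon$. Hence $P\{\Delta(N)>x\}=o(G(x))$.

Let $V=\max(R^*,\nu N)$. Both $|R-V|$ and $\min(R^*,\nu N)$ are at most $\Delta(N)$. The second bound gives
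\begin{equation}\label{V}
P\{V>x\}\sim P\{R^*>x\}+\nu^\alpha G(x).
\end{equation}
If $\alpha=k$, then $k\le\beta$ and $EN<\infty$. The computation of the tail of $R^*$ in Theorem \ref{main}(iii) needs no moment condition beyond $\sum_jz_j^kp_j<\infty$, so this tail is asymptotic to a multiple of $x^{-\alpha}$. If $\alpha<k$, choose $t$ with $\alpha/k<t<\min(1,\alpha)$. By (\ref{union}),
\[
0\le P\{R^*>x\}-P\{Q>x\}\le E\min(1,CNx^{-k})\le Cx^{-kt}E[N^t]=o(G(x)).
\]
In either case (\ref{V}) is regularly varying with index $-\alpha$, and Lemma \ref{transfer} carries this tail from $V$ to $R$.

If $\alpha<\gamma$, the last display gives $P\{R^*>x\}=O(x^{-\min(\beta,kt)})$ with $\min(\beta,kt)>\alpha$. Since $|R-\nu N|\le R^*+\Delta(N)$, Lemma \ref{transfer} applies to $\{R_n\}$ and $\{\nu N_n\}$ and gives the remaining assertions.
\end{proof}

\section{Application to the Influence of Nodes}\label{appl}

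Take the PageRank weights $z_j=c$ and $z^*=1-c$, and identically distributed $Y_n^{(j)}$. Let the in-degrees be i.i.d., independent of the array, with tail index $\alpha$. Then (B) holds whenever $\alpha\min(k,1)>\gamma$; for $k=1$ one chooses $r$ close to one. For $k>1$, Theorems \ref{main} and \ref{degree} show that PageRank has tail index $\min(k,\alpha,\beta)$ for all $\alpha$ and $\beta$, so this part of the Claim survives. For $k>1$ they also give the following.
\begin{itemize}
\item If $\beta<\min(k,\alpha)$, both processes have tail index $\beta$ and extremal index $1$, whatever the damping factor is.
\item If $k\le\beta$ and $k<\alpha$, both have tail index $k$. Both have extremal index (\ref{theta}) when the $\tilde\theta_j$ exist.
\item If $\alpha<\min(k,\beta)$, PageRank has tail index $\alpha$ and extremal index $1$, while the Max-linear process has a strictly lighter tail.
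\end{itemize}

Formula (\ref{theta}) differs from (\ref{claimed}) for $k<\beta$ in two ways. A column is weighted by the probability $p_j$ that a node has a $j$th follower. Moreover, missing followers shorten the clusters of high ranks. The last example shows that the second effect is real.

\begin{example}\label{e5}
Let $k<\beta$ and $z_j=2^{-j}$, with i.i.d.\ in-degrees independent of the array and $p_j=j^{-\alpha}$. Put $Y_n^{(j)}=2^{-1/k}\max(\xi_n^{(j)},\xi_{n+1}^{(j)})$, where the $\xi_n^{(j)}$ are i.i.d.\ with distribution function $\exp(-x^{-k})$. The retained entries among the first $n$ of column $j$ involve $L_n$ distinct variables $\xi_i^{(j)}$, and $L_n/n\to1-(1-p_j)^2$ a.s. Therefore
\[
P\Big\{\max_{i\le n}\tilde X_i^{(j)}\le xn^{1/k}\Big\}
=E\exp\Big(-\frac{a_jL_n}{2nx^k}\Big)\to\exp\big(-a_jp_j(1-p_j/2)x^{-k}\big).
\]
So $\tilde\theta_j=1-p_j/2$, and the same computation without thinning gives $\theta_j=1/2$. Every weighted mean of $\theta_1,\theta_2,\dots$, including (\ref{claimed}), equals $1/2$. The true value is
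\[
\theta(z)=1-\frac{\sum_{j\ge1}a_jp_j^2}{2\sum_{j\ge1}a_jp_j}>\frac12.
\]
\end{example}

Some cases are not covered. For equal weights and in-degrees that violate (B), we have not treated $k\le1$, the extremal index of the maximum, or that of the sum when $\alpha=\gamma$. As in \cite{M17}, the results concern one step of the rank recursion with independent columns. They do not describe dependent followers or the solution of the PageRank equations on a graph with cycles.

\end{document}
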